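\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}

\title{\bf Sequential Questionnaires for Preference-Adaptive Dynamic Treatment Regimes: Exact Unbiasedness and Minimax Regret without Preference Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent utility methods for dynamic treatment regimes rely on a model of how patients answer questionnaires, and on conditional independence of preferences and outcomes. We show that both requirements can be removed by design. A sequentially stopped questionnaire of binary comparisons gives an exactly unbiased score for each patient's utility. The response curve may be unknown, different for every patient, and altered by every earlier answer. In a sequentially randomized trial with $n$ patients, an average of $m$ questions per patient, and a regime class of VC dimension $v$, the resulting regret is of order $\sqrt{v/n}+\E\min\{1,\kappa^{-1}\sqrt{v/(nm)}\}$, where $\kappa$ is the patient's sensitivity to a clear difference in utility. This rate is minimax over all adaptive questionnaires for every distribution of $\kappa$, whereas no questionnaire of bounded length is consistent. When latent preferences also confound treatment, we obtain the minimax rate for learning the oracle regime. With $m$ fixed, not observing preferences costs exactly two additional dimensions. Under sufficient smoothness, a constant average number of questions also gives root-$n$ inference for the value of a regime.
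\end{abstract}

\section{Introduction}

A treatment for chronic low back pain may relieve pain, restore activity, or improve enjoyment of life, and patients disagree about which matters most. The Biomarkers for Evaluating Spine Treatments (BEST) trial, a Sequential Multiple Assignment Randomized Trial (SMART), therefore collected preference questionnaires along with a vector of outcomes $\bY$. For such studies, Zitovsky et al.\ (2023) developed Latent Utility Q-Learning (LUQ-Learning), building on Butler et al.\ (2018). It estimates a dynamic treatment regime (DTR) that maximizes the mean of $\bE^\top\bY$, where $\bE$ is an unobserved vector of preference weights. Zhong and Wang (2026) take a related item response approach.

LUQ-Learning needs a consistent estimate of the posterior mean of $\bE$, which its authors obtain from parametric models for the answers and for $\bE$. It also needs \emph{sequential preference independence}: given the recorded history, $\bE$ is unrelated to the next treatment and to the resulting health state or outcome. Yet a patient who values activity may work harder at physical therapy, and outside a trial is more likely to choose it. A few noisy answers will not account for this dependence. Zitovsky et al.\ leave open nonparametric identification, nonlinear utilities, and the optimal collection of preference data, and they point to a parallel with proxy methods for unmeasured confounding (Miao et al.\ 2018). Behind these problems lies one question: how much must patients be asked, if the answers are to be used without either assumption?

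Averaging utilities from noisy choices is known to be difficult. Pooled comparisons can misrank alternatives even under a common logistic link (G\"olz et al.\ 2025). Positive results use regressors with large support (Gautier and Kitamura 2013), independence of tastes and choice errors (Allen and Rehbeck 2020), symmetric heterogeneity (Aouad et al.\ 2025), or response times from a diffusion model with a common boundary (Echenique et al.\ 2026). Aiyer and Shao (2026) study how many repeated comparisons are needed for ranking under heterogeneity, and Opocher (2026) studies how to divide a budget between sample size and repeated measurement. Closest in spirit is the work of Lee and Valiant (2021). They use a random number of flips per coin to estimate the fraction of coins with bias above one half, given a known gap around one half. Our latent quantity is continuous, and the scale and shape of the response noise vary with the patient.

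We propose an exit interview that continues until the patient has supplied a fixed amount of signal. Its questions are randomized so that the unknown response curve affects the expected answers only through one scalar factor. The stopping rule cancels that factor exactly. The first step adapts an observation of Brillinger (1982) and Li and Duan (1989) about symmetric designs. The second is inverse sampling (Haldane 1945), analyzed by Wald's identity.

Our contributions are threefold. First, the interview gives an exactly unbiased score for an arbitrary utility function (Theorem~\ref{thm:score}). Second, we determine the minimax regret in a SMART, over all designs, for every budget and every distribution of patient sensitivity (Theorem~\ref{thm:smart}). The lower bound holds even under preference independence and known response curves, so these assumptions do not improve the worst-case rate. Third, when preferences confound treatment, we establish identification, the minimax rate for the oracle regime, and root-$n$ inference (Corollary~\ref{cor:id} and Theorems~\ref{thm:oracle} and~\ref{thm:clt}).

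Sections~\ref{sec:setup} and~\ref{sec:assume} give the setup and assumptions. Section~\ref{sec:method} presents the questionnaire and its guarantees, Section~\ref{sec:best} specializes them to the BEST design, and Section~\ref{sec:disc} discusses limitations. All proofs are in the Supplementary Material that follows the references.

\section{Notation and Setup}\label{sec:setup}

For each of $n$ patients we observe a trajectory $O=(\bX_1,A_1,\dots,\bX_K,A_K,\bY)$. The action $A_k$ belongs to a finite set, and the history before it is $\bH_k=(\bX_1,A_1,\dots,\bX_k)$. Any preference instruments given during treatment are included in the covariates $\bX_k$ and are not modeled. The outcome $\bY$ lies in $[0,1]^d$, $d\ge2$, where $\mathbf0$ and $\mathbf1$ are the worst and best profiles.

Each patient has a latent utility function $u:[0,1]^d\to[0,1]$ with $u(\mathbf0)=0$ and $u(\mathbf1)=1$. We write $U=u(\bY)$. Utilities are \emph{linear} if $u(y)=\bE^\top y$ with $\bE$ in the probability simplex. A regime $\pi=(\pi_1,\dots,\pi_K)$ maps histories to feasible actions. Its value is
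\[
V(\pi)=\E\,u\{\bY^*(\pi)\},
\]
where $\bY^*(\pi)$ is the potential outcome. The regret of $\hat\pi$ in a class $\Pi$ is $\E\{\sup_{\pi\in\Pi}V(\pi)-V(\hat\pi)\}$.

A \emph{question} is an ordered pair $(L,L')$ of finitely supported lotteries over outcome profiles, as in the standard gamble (Torrance 1986). We write $u(L)$ for expected utility. For linear utilities, a lottery can be replaced by its mean profile. The answer is $R=1$ if the patient chooses $L$ and $R=-1$ otherwise.

A \emph{design} observes $O_1,\dots,O_n$ and then repeatedly selects a patient and a question until it decides to stop. It may randomize, use all earlier answers, and return to a patient. It has \emph{budget} $m>0$ if the expected total number of questions is at most $nm$ under every law in the model.

\section{Assumptions}\label{sec:assume}

Fix a patient. Let $\cF_{j-1}$ be generated by all patient characteristics, observed or not, and by everything that happens before this patient's $j$th question is drawn. We assume the following.
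\begin{enumerate}
\item[(B1)] Sampling and Consistency: Patients, including their potential outcomes, utilities and ways of answering, are i.i.d. Observed variables equal the potential variables under the treatments received.
\item[(B2)] Sequential Randomization: Each $A_k$ is assigned by fresh randomization, with known probability $\mu_k(a\mid\bH_k)\ge c>0$ for every feasible $a$.
\item[(B3)] Utility-Based Answers: $\E[R_j\mid\cF_{j-1},L_j,L_j']=r_j\{u(L_j),u(L_j')\}$. The unknown measurable function $r_j:[0,1]^2\to[-1,1]$ may depend on the patient and on that patient's earlier questions and answers.
\item[(B4)] Sensitivity: Each patient has an unobserved $\kappa\in(0,1/10]$ such that, for all $j$ and $x\ge x'$,
\[
r_j(x,x')-r_j(x',x)\ \ge\ \kappa\,I(x-x'\ge1/5).
\]
\end{enumerate}
(B1) and (B2) describe a SMART; we relax (B2) in Section~\ref{sec:confound}. (B3) says that the current options matter only through their utilities. It is a history-dependent form of simple scalability (Tversky and Russo 1969). It covers logit and probit choice with individual scales, lapses, a bias toward the first option, fatigue and serial dependence. (B4) says that a clearly better option is favored somewhat. It requires no continuity and allows pure guessing between similar options. Since $\kappa$ is only a lower bound, restricting it to $(0,1/10]$ excludes no patient. Utilities, response curves and potential outcomes may be dependent in any way.

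\section{Methodology and Theoretical Guarantees}\label{sec:method}

\subsection{The Stopped Questionnaire}

Algorithm~\ref{alg} measures $\theta=u(y)$ for a profile $y$ chosen before it starts. Taking $y=\bY$ gives a score $\widehat U$ for the patient's realized utility.

\begin{algorithm}[h]
\caption{Stopped Questionnaire}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input} A profile $y$ and an integer $b\ge1$. Set $S_0=0$.
\FOR{$j=1,2,\dots$}
\STATE Draw $\xi_j=(\xi_{j1},\xi_{j2})$ uniformly from the unit circle.
\STATE Record the answer $R_j$ to $(L_j^+,L_j^-)$, where $L_j^\pm$ gives $(\mathbf0,y,\mathbf1)$ the probabilities
\[
\tfrac13(1,1,1)\pm\tfrac15(-\xi_{j1},\ \xi_{j1}-\xi_{j2},\ \xi_{j2}).
\]
\STATE Set $G_j=R_j\xi_{j1}/\sqrt2$. Draw $B_j\in\{-1,1\}$ with mean $R_j(\xi_{j1}+\xi_{j2})/\sqrt2$.
\STATE Set $S_j=S_{j-1}+B_j$. If $S_j=b$, set $\tau=j$ and stop.
\ENDFOR
\STATE \textbf{Output} $\hat\theta=b^{-1}\sum_{j=1}^\tau G_j$.
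\end{algorithmic}
\end{algorithm}

\begin{theorem}[Exact Unbiasedness]\label{thm:score}
Assume (B3) and (B4). Conditionally on the patient and on everything preceding the run,
\[
\E\hat\theta=\theta,\qquad \E\tau\le\frac{8b}{\kappa},\qquad \mathrm{Var}(\hat\theta)\le\frac{6}{b\kappa},
\]
and $P(\tau>t)\le\exp(-\kappa^2t/512)$ for all integers $t\ge16b/\kappa$.
\end{theorem}

The reason is that the drift of $\sum_jG_j$ is always $\theta$ times the drift of $S_j$, whatever the response curve. Stopping when $S_j=b$ makes the denominator of the natural ratio estimator a constant. The algorithm does not use $\kappa$: inattentive patients simply answer more questions.

If $\E(1/\kappa)<\infty$, then $\widehat U$ has finite variance and $\E[\widehat U\mid O,u]=U$. Ordinary Q-learning with outcome $\widehat U$ therefore has the correct Q-functions at every stage, with no factorization of conditional means.

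\subsection{Minimax Regret in a SMART}

Let $\Pi$ be a countable class of regimes. Let $v\ge1$ be the VC dimension of the sets $\{O:A_k=\pi_k(\bH_k)\text{ for all }k\}$, $\pi\in\Pi$. For a distribution $\nu$ on $(0,1/10]$, define
\[
\Phi_\nu(\delta)=\int\min(1,\delta/\kappa)\,d\nu(\kappa).
\]
Let $\mathcal R(n,m,\nu)$ be the infimum, over designs with budget $m$ and over estimators, of the worst-case regret among laws satisfying (B1)--(B4) with $\kappa\sim\nu$.

\begin{theorem}[Minimax Regret]\label{thm:smart}
There is a universal constant $C$ such that the following hold for every $\nu$, $n\ge v$ and $m>0$.
\begin{enumerate}
\item[(i)] A truncated version of Algorithm~\ref{alg}, followed by inverse probability weighting, gives
\[
\mathcal R(n,m,\nu)\le Cc^{-K}\Big\{\sqrt{v/n}+\Phi_\nu\big(\sqrt{v/(nm)}\big)\Big\}.
\]
\item[(ii)] If $K=1$ and two arms are randomized equally, then for every $\Pi$ of dimension $v$,
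\[
\mathcal R(n,m,\nu)\ge C^{-1}\Big\{\sqrt{v/n}+\Phi_\nu\big(\sqrt{v/(nm)}\big)\Big\}.
\]
This remains true if utilities are linear, preference independence holds, and every patient's response curve is known.
\end{enumerate}
\end{theorem}

The first term is the minimax regret when utilities are observed exactly (Kitagawa and Tetenov 2018). The second is the price of eliciting them. Since $\Phi_\nu(\delta)/\delta\uparrow\E(1/\kappa)$ as $\delta\downarrow0$, \emph{root-$n$ regret is attainable with a fixed budget if and only if $\E(1/\kappa)<\infty$}. If $\nu((0,x])\asymp x^a$ near zero, the regret for fixed $m$ and $v$ is of order $n^{-a/2}$ for $a<1$, $n^{-1/2}\log n$ for $a=1$, and $n^{-1/2}$ for $a>1$.

It is essential that the budget limits only the average length.

\begin{proposition}[Bounded Questionnaires]\label{prop:cap}
Let $K=1$, with two arms, no covariates, and $\Pi$ consisting of the two constant regimes. For every $\nu$ and $n$, a design that asks no patient more than $M$ questions has worst-case regret at least $8^{-M}/16$.
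\end{proposition}

Thus root-$n$ regret requires permitting interviews of length of order $\log n$. When $\kappa$ is bounded below and $b$ is fixed, Theorem~\ref{thm:score} shows that the longest of our $n$ interviews has length $O_p(\log n)$, while the mean length stays bounded.

\subsection{Confounding by Preference and the Oracle Regime}\label{sec:confound}

In this subsection utilities are linear and $\kappa\ge\kappa_0$ for a known $\kappa_0\in(0,1/10]$. We identify $\bE$ with its first $p=d-1$ coordinates, which lie in $\mathcal E=\{e\ge0:\sum_le_l\le1\}$. We keep (B1), (B3) and (B4), and replace (B2) by the following.
\begin{enumerate}
\item[(B2$'$)] Latent Ignorability: Given $(\bH_k,\bE)$, the action $A_k$ is independent of the potential covariates and outcomes. The action sets are fixed, and the unknown propensities satisfy $\mu_k(a\mid\bH_k,\bE)\ge c>0$.
\end{enumerate}
The preference vector is now a continuous unmeasured confounder. An \emph{oracle regime} has rules $\pi_k(\bH_k,\bE)$, as in the benchmark used by Zitovsky et al.\ (2023). For oracle regimes, and hence for ordinary ones, the usual weighting formula gives
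\begin{equation}\label{eq:ipw}
V(\pi)=\E\bigg[U\prod_{k=1}^K\frac{I\{A_k=\pi_k(\bH_k,\bE)\}}{\mu_k(A_k\mid\bH_k,\bE)}\bigg].
\end{equation}
This expression is nonlinear in $\bE$, so an unbiased score for $\bE$ cannot simply be substituted. We therefore extend unbiasedness to nonlinear functions.

Write $\|\cdot\|_{C^s}$ for the H\"older norm. It is the maximum of the supremum norms of the derivatives of order at most $\lceil s\rceil-1$ and the H\"older seminorms, with exponent $s-\lceil s\rceil+1$, of the highest of these. Constants $C$ below do not depend on $n$, $m$, $\kappa_0$ or $\sigma$.

\begin{proposition}[Unbiased Measurement of Nonlinear Functions]\label{prop:fun}
Let $\sigma,\alpha\in(0,1]$. Each of the following can be obtained from an interview of expected length at most $C/(\kappa_0\sigma)^2$. Expectations are conditional on the patient and the past.
\begin{enumerate}
\item[(a)] A random function $\chi$ with $\E\chi(w)=\exp(\mathrm iw^\top\bE)$ and $\E|\chi(w)|^2\le11$ for all $|w|\le1/\sigma$.
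\item[(b)] A random linear functional $\mathcal L$ such that, for all $\varphi\in C^{1+\alpha}(\mathcal E)$,
\[
\E\mathcal L\varphi=\varphi(\bE),\qquad \E\{\mathcal L\varphi-\varphi(\bE)\}^2\le C\sigma^2\|\varphi\|_{C^{1+\alpha}}^2.
\]
\end{enumerate}
\end{proposition}

Part (a) combines Theorem~\ref{thm:score} with the Poisson estimator (Beskos et al.\ 2006). Part (b) combines it with randomized telescoping (Rhee and Glynn 2015). Neither interview depends on the function to be evaluated.

\begin{corollary}[Identification]\label{cor:id}
One interview of expected length at most $C/\kappa_0^2$ identifies the joint law of $(O,\bE)$. It therefore identifies the distribution of preferences, the conditional law of every preference instrument recorded in $O$, and the value of every oracle regime.
\end{corollary}

For rates, suppose $\bX=(\bX_1,\dots,\bX_K)\in[0,1]^q$. Put $\bZ=(\bX,\bE)$, $\mathcal Z=[0,1]^q\times\mathcal E$ and $D=q+p$. For a treatment sequence $a$, let $f_a(z)$ be the density of $\bZ$ on the event $(A_1,\dots,A_K)=a$. Let $g_a(z)$ be $f_a(z)$ times the conditional mean of $U$ given $z$ and $a$. Denote by $\mathcal P(s,\Lambda)$ the laws satisfying the assumptions of this subsection and $\|f_a\|_{C^s},\|g_a\|_{C^s}\le\Lambda$ for all $a$.

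\begin{theorem}[Minimax Rate for the Oracle Regime]\label{thm:oracle}
Let $s>0$ and $\kappa_0^2nm\ge1$, and set
\[
\varepsilon_{n,m}=n^{-s/(2s+D)}+(\kappa_0^2nm)^{-s/(2s+D+2)}.
\]
\begin{enumerate}
\item[(i)] There is a design with budget $m$ and an estimator with $\E\sup_\pi|\widehat V(\pi)-V(\pi)|\le C\varepsilon_{n,m}$ throughout $\mathcal P(s,\Lambda)$, where the supremum is over all oracle regimes. Maximizing $\widehat V$ over any class of regimes gives regret at most $2C\varepsilon_{n,m}$ in that class.
\item[(ii)] Let $K=1$ with two arms, $c\le1/2$ and $\Lambda\ge p!$. Under any design with budget $m$, every estimator has worst-case regret over $\mathcal P(s,\Lambda)$ at least $C^{-1}\varepsilon_{n,m}$ in the class of oracle regimes.
\end{enumerate}
\end{theorem}

The first term is the classical rate when $\bE$ is observed. With $m$ fixed, the rate is the classical one in dimension $D+2$, however many outcomes there are. The extra cost disappears exactly when $\kappa_0^2m\gtrsim n^{2/(2s+D)}$. The value of a given regime can be estimated faster.

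\begin{theorem}[Root-$n$ Inference under Latent Confounding]\label{thm:clt}
Fix a regime $\pi$ that depends only on observed histories. Consider a law in $\mathcal P(s,\Lambda)$ with $s>1+D/2$ and $f_a\ge c$ for all $a$. For each fixed $m\ge C/\kappa_0^2$, there is a design with budget $m$ and an estimator, neither depending on the unknown law, such that
\[
\sqrt n\{\widehat V-V(\pi)\}\to_d\mathcal N(0,\sigma_*^2+\sigma_m^2),\qquad 0\le\sigma_m^2\le\frac{C}{\kappa_0^2m}.
\]
Here $\sigma_*^2$ is the variance of the doubly robust score (Bang and Robins 2005) that would be used if $\bE$ were observed. The limiting variance can be estimated consistently.
\end{theorem}

Hence binary proxies with unknown response curves, bounded in number on average, can adjust for a continuous confounder at the parametric rate. No completeness condition or bridge function is assumed.

\subsection{Implementation in Practice}

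\begin{remark}[Timing]
The interview follows the measurement of $\bY$, so it cannot affect the trajectory. An ordinary regime learned in this way personalizes treatment through $\bH_k$, including any earlier preference instruments. Future patients do not take the exit interview.
\end{remark}

\begin{remark}[Tuning]
The design in Theorem~\ref{thm:smart} uses $\nu$ only to calibrate the budget. If $\E(1/\kappa)<\infty$, any fixed $b$ with no truncation gives root-$n$ regret and finite expected length without knowledge of $\nu$. Scores can fall outside $[0,1]$ and should not be clipped, since clipping introduces bias.
\end{remark}

\begin{remark}[Using an Oracle Regime]
Theorem~\ref{thm:oracle} concerns learning the map from preferences to treatments. Applying that map to a new patient whose weights are measured with error causes a separate loss, of the kind studied by Opocher (2026).
\end{remark}

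\section{Application to the BEST Design}\label{sec:best}

Consider adding the interview to a two-stage trial like BEST, with three outcomes scored from 0 to 10 and rescaled to $[0,1]$. Discrete outcomes cause no difficulty for Theorems~\ref{thm:score} and~\ref{thm:smart}. Suppose a patient chooses $L$ over $L'$ with log-odds $\{u(L)-u(L')\}/\varsigma_j$. The scale $\varsigma_j>0$ may change with the course of the interview, but is bounded by a patient-specific $\varsigma\ge1$.

Then (B4) holds with $\kappa=1/(10\varsigma)$, because $2\tanh x\ge x$ on $[0,1]$. Root-$n$ regret at a fixed budget thus requires only $\E\varsigma<\infty$. This is so even if the patients in most pain give the noisiest answers and preferences influence adherence.

The bound on length in Theorem~\ref{thm:score} is conservative for attentive patients. For a patient who always chooses the better option, the drift in \eqref{eq:drift} below lies between $0.45$ and $0.64$. With $b=5$, such a patient answers about 8 to 11 questions on average.

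\section{Discussion}\label{sec:disc}

A random stopping rule can replace both the preference model and the assumption of preference independence. In a SMART it permits arbitrary utility functions and attains the best rate available to any questionnaire. With linear utilities it also removes confounding by preference.

These guarantees are prospective. They do not identify preferences from the instruments already collected in BEST. They assume that patients complete the interview, and that (B3) holds. The latter excludes effects of presentation, such as a dominant option being easier to recognize than another with the same advantage in utility. For nonlinear $u$, it also requires that lotteries be judged by expected utility. We have not evaluated the questionnaire empirically.

Two theoretical questions remain. Our lower bounds use a single decision point and do not address the dependence of the constants on $K$. We also do not know whether the smoothness condition in Theorem~\ref{thm:clt} can be weakened, for example by higher-order corrections.

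\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Aiyer, S. and Shao, H. (2026). How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795.
\item Allen, R. and Rehbeck, J. (2020). Identification of random coefficient latent utility models. arXiv:2003.00276.
\item Aouad, A., El Gadarri, A. and Farias, V. F. (2025). The sign estimator: LLM alignment in the face of choice heterogeneity. arXiv:2510.23965.
\item Bang, H. and Robins, J. M. (2005). Doubly robust estimation in missing data and causal inference models. \emph{Biometrics} 61, 962--973.
\item Beskos, A., Papaspiliopoulos, O., Roberts, G. O. and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{J. R. Stat. Soc. B} 68, 333--382.
\item Brillinger, D. R. (1982). A generalized linear model with ``Gaussian'' regressor variables. In \emph{A Festschrift for Erich L. Lehmann}, 97--114. Wadsworth.
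\item Butler, E. L., Laber, E. B., Davis, S. M. and Kosorok, M. R. (2018). Incorporating patient preferences into estimation of optimal individualized treatment rules. \emph{Biometrics} 74, 18--26.
\item Echenique, F., Fallah, A., Huang, B. and Jordan, M. I. (2026). Response time enhances alignment with heterogeneous preferences. arXiv:2605.06987.
\item Gautier, E. and Kitamura, Y. (2013). Nonparametric estimation in random coefficients binary choice models. \emph{Econometrica} 81, 581--607.
\item G\"olz, P., Haghtalab, N. and Yang, K. (2025). Distortion of AI alignment: Does preference optimization optimize for preferences? arXiv:2505.23749.
\item Haldane, J. B. S. (1945). On a method of estimating frequencies. \emph{Biometrika} 33, 222--225.
\item Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica} 86, 591--616.
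\item Lee, J. C. H. and Valiant, P. (2021). Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. \emph{Proc. SODA}. arXiv:1904.09228.
\item Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. \emph{Ann. Statist.} 17, 1009--1052.
\item Miao, W., Geng, Z. and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika} 105, 987--993.
\item Opocher, G. (2026). Better measurement or larger samples? Data collection for policy learning with unobserved heterogeneity. arXiv:2604.07181.
\item Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.} 63, 1026--1043.
\item Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. \emph{Adv. Neural Inf. Process. Syst.} 30.
\item Torrance, G. W. (1986). Measurement of health state utilities for economic appraisal: A review. \emph{J. Health Econ.} 5, 1--30.
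\item Tversky, A. and Russo, J. E. (1969). Substitutability and similarity in binary choices. \emph{J. Math. Psychol.} 6, 1--12.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Zhong, Y. and Wang, L. (2026). Augmented patient preference incorporated reinforcement learning (APP-RL) to estimate the optimal dynamic treatment regime. arXiv:2610.01044.
\item Zitovsky, J. P., Zou, Y., Wilson, L. and Kosorok, M. R. (2023). Latent utility Q-learning for preference-adaptive dynamic treatment regimes. arXiv:2307.12022.
\end{list}}

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proof of Theoretical Results}

\subsection{The Stopped Questionnaire}

In this subsection, questions are numbered from the start of the run and all expectations are conditional on $\cF_0$. We may regard the loop in Algorithm~\ref{alg} as continuing indefinitely. Put $\gamma=\kappa/8$ and $M_t=\sum_{j\le t}(G_j-\theta B_j)$.

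\medskip\noindent\textbf{Proof of Theorem~\ref{thm:score}:}
\begin{proof}
The lotteries are valid because $\sqrt2/5<1/3$. Let $w=(\theta,1-\theta)$, so that $1/\sqrt2\le|w|\le1$, and let $x_0=(1+\theta)/3$. Then $u(L_j^\pm)=x_0\pm w^\top\xi_j/5$. By (B3), the conditional mean of $R_j$ is $\psi_j(w^\top\xi_j)$, where $\psi_j(z)=r_j(x_0+z/5,x_0-z/5)$ is determined by $\cF_{j-1}$.

Reflection across the line spanned by $w$ preserves both the law of $\xi_j$ and the value of $w^\top\xi_j$. Hence $\E[R_j\xi_j\mid\cF_{j-1}]$ is a multiple of $w$. As the coordinates of $w$ sum to one,
\begin{equation}\label{eq:drift}
\E[B_j\mid\cF_{j-1}]=\gamma_j,\qquad \E[G_j\mid\cF_{j-1}]=\theta\gamma_j,\qquad
\gamma_j=\frac{\E_\zeta[\zeta\,\psi_j(|w|\zeta)]}{\sqrt2\,|w|},
\end{equation}
where $\zeta$ is one coordinate of a uniform point on the circle.

By (B4), $\psi_j(z)-\psi_j(-z)\ge\kappa I(z\ge1/2)$ for $z\ge0$. The event $|\zeta|\ge1/\sqrt2$ has probability $1/2$ and implies $|w||\zeta|\ge1/2$. Therefore
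\[
\E_\zeta[\zeta\,\psi_j(|w|\zeta)]=\tfrac12\E_\zeta\big[|\zeta|\{\psi_j(|w||\zeta|)-\psi_j(-|w||\zeta|)\}\big]\ge\frac{\kappa}{4\sqrt2},
\]
which gives $\gamma_j\ge\gamma$.

The walk $S$ has steps $\pm1$, so $b\ge\E S_{\tau\wedge t}\ge\gamma\E(\tau\wedge t)$. Thus $\E\tau\le b/\gamma$. By \eqref{eq:drift}, $M_t$ is a martingale, with increments bounded by $1+1/\sqrt2<\sqrt3$. Since $R_j^2=1$, both $G_j^2$ and $G_jB_j$ have conditional mean $1/4$. The increments of $M$ therefore have conditional variance $1/4-\theta/2+\theta^2\le3/4$. Optional stopping gives $\E M_\tau=0$ and $\E M_\tau^2\le\frac34\E\tau$. Because $S_\tau=b$, we have $\hat\theta-\theta=M_\tau/b$, which proves the three moment statements.

Finally, the Azuma--Hoeffding inequality gives
\begin{equation}\label{eq:azuma}
P(S_t<\gamma t/2)\le e^{-\gamma^2t/8},\qquad P(|M_t|>x)\le2e^{-x^2/(6t)}.
\end{equation}
For $t\ge2b/\gamma$, the event $\tau>t$ implies $S_t<\gamma t/2$, which proves the tail bound.
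\end{proof}

When $\E(1/\kappa)$ is large or infinite, long interviews must be cut short.

\begin{lemma}\label{lem:trunc}
Let $T\ge b^2$ be an integer, $N=\tau\wedge T$, and $\hat\theta_T=b^{-1}\sum_{j\le N}G_j$. Then
\[
\E N\le b\min\Big(\frac8\kappa,5\sqrt T\Big),\qquad
|\E\hat\theta_T-\theta|\le\min\Big(1,\frac{24}{\kappa\sqrt T}\Big),\qquad
\E\hat\theta_T^2\le C\Big(1+\frac{\E N}{b^2}\Big).
\]
\end{lemma}
\begin{proof}
The process $\Delta_t=b-S_{t\wedge\tau}$ is a nonnegative supermartingale. Let $a=\lceil\sqrt T\rceil\ge b$, and let $\tau'$ be the first time that $\Delta_t\in\{0,a\}$. Before $\tau'$, the nonnegative process $\Delta_t(2a-\Delta_t)$ has conditional mean increment $-2\gamma_{t+1}(a-\Delta_t)-1\le-1$. Hence $\E\tau'\le2ab$. Optional stopping also gives $P(\Delta_{\tau'}=a)\le b/a$. It follows that $\E N\le2ab+Tb/a\le5b\sqrt T$. The bound $8b/\kappa$ comes from Theorem~\ref{thm:score}.

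Next, $\E[\Delta_{t+1}^2\mid\cF_t]\le\Delta_t^2+I(\tau>t)-2\gamma\Delta_t$. Sum over $t<T$ and use $\E\Delta_t\ge\E\Delta_T$ to obtain
\[
\E\Delta_T^2+2\gamma T\,\E\Delta_T\le b^2+\E N\le6b\sqrt T.
\]
In particular, $\E\Delta_T\le b\min\{1,3/(\gamma\sqrt T)\}$. The last two claims follow from $\hat\theta_T-\theta=(M_N-\theta\Delta_T)/b$, together with $\E M_N=0$ and $\E M_N^2\le\E N$.
\end{proof}

\subsection{Minimax Regret in a SMART}

We use the following maximal inequality (van der Vaart and Wellner 1996, Theorems 2.6.4 and 2.14.1). If $\mathcal S$ is a countable class of sets of VC dimension $v\ge1$, $\zeta$ is a square-integrable function, and $\mathbb P_n$ is the empirical measure of an i.i.d.\ sample, then
\begin{equation}\label{eq:vc}
\E\sup_{S\in\mathcal S}|(\mathbb P_n-P)(\zeta I_S)|\le C\sqrt{v\,P\zeta^2/n}.
\end{equation}
For lower bounds we use Assouad's lemma in the following form. For $\omega\in\{-1,1\}^J$, let $\omega^l$ be $\omega$ with coordinate $l$ reversed.

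\begin{lemma}\label{lem:assouad}
Suppose the loss under $P_\omega$ is $\sum_{l\le J}d_l(\hat\pi,\omega_l)$, where $d_l\ge0$ and $d_l(\cdot,1)+d_l(\cdot,-1)\ge\beta$. If $\sum_l\KL(P_\omega,P_{\omega^l})\le J/2$ for every $\omega$, then the largest expected loss is at least $\beta J/4$.
\end{lemma}
\begin{proof}
We have $\E_\omega d_l(\hat\pi,\omega_l)+\E_{\omega^l}d_l(\hat\pi,-\omega_l)\ge\beta\{1-\mathrm{TV}(P_\omega,P_{\omega^l})\}$. By the inequalities of Pinsker and Jensen, these total variation distances average at most $1/2$ over $l$. Sum over $l$ and average over $\omega$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:smart}:}
\begin{proof}
Put $\delta=\sqrt{v/(nm)}$ and $\Phi=\Phi_\nu(\delta)$.

(i) If $\delta\ge1$, then $\Phi=1$ and the claim is trivial. Otherwise let $T=\lceil\delta^{-2}\rceil$ and
\[
\Gamma=\Phi/\delta=\E\min(1/\delta,1/\kappa)\in[1,1/\delta].
\]
If $m<8\Gamma$, set $b=1$ and $\varrho=m/(8\Gamma)$. If $m\ge8\Gamma$, set $b=\lfloor\min\{m/(8\Gamma),1/\delta\}\rfloor$ and $\varrho=1$. Select each patient independently with probability $\varrho$, and give those selected the truncated interview with $y=\bY$. Let $\widetilde U=\hat\theta_T/\varrho$ for selected patients and $\widetilde U=0$ for the others.

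We have $b^2\le T$ and $5\sqrt T\le8/\delta$. By Lemma~\ref{lem:trunc}, the expected number of questions per patient is at most $8\varrho b\Gamma\le m$, and
\[
\E\big|\E[\widetilde U\mid O,u,\kappa]-U\big|\le24\Phi,\qquad
\E\widetilde U^2\le\frac C\varrho\Big(1+\frac\Gamma b\Big)\le C'\Big(1+\frac{\Gamma^2}m\Big).
\]
For the last step when $m\ge8\Gamma$, note that $\Gamma/b\le16\Gamma^2/m+2\Gamma\delta$.

Let $w_\pi=\prod_kI\{A_k=\pi_k(\bH_k)\}/\mu_k(A_k\mid\bH_k)\le c^{-K}$. By (B1) and (B2), $V(\pi)=\E w_\pi U$. Set $\widehat V(\pi)=\mathbb P_nw_\pi\widetilde U$ and apply \eqref{eq:vc} with $\zeta=\widetilde U/\prod_k\mu_k$:
\[
\E\sup_{\pi\in\Pi}|\widehat V(\pi)-V(\pi)|\le Cc^{-K}\big\{\sqrt{v/n}\,(1+\Gamma/\sqrt m)+\Phi\big\}=Cc^{-K}\big\{\sqrt{v/n}+2\Phi\big\}.
\]
A maximizer of $\widehat V$ has regret at most twice this bound.

(ii) The class $\Pi$ realizes every assignment of arms on some $v$ histories, which we label $1,\dots,v$. Let the history $H$ be uniform on them. Let $\kappa\sim\nu$ be independent of $H$ and disclosed to the analyst. Take $r_j(x,x')=\frac52\kappa(x-x')$, which satisfies (B4). Arm 0 always gives $\bY=\frac12\mathbf1$. We use the fact that the divergence between two $\{-1,1\}$-valued variables with means $a,a'\in[-\frac12,\frac12]$ is at most $\frac43(a-a')^2$.

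In the first family, arm 1 always gives $\bY=(1,0,\dots,0)$, and
\[
\bE=(E_1,1-E_1,0,\dots,0),\qquad E_1=\tfrac12+\tfrac1{20}\,\omega_H\min(1,\delta/\kappa).
\]
The law of $(O,\kappa)$ does not depend on $\omega$. Reversing $\omega_l$ affects only patients with $H=l$. For them it changes any utility difference by at most $\delta/(5\kappa)$, and so changes the mean of any answer by at most $\delta/2$. Let $N_l$ be the total number of questions put to these patients. The chain rule gives
\[
\sum_l\KL(P_\omega,P_{\omega^l})\le\frac{\delta^2}3\sum_l\E_\omega N_l\le\frac{\delta^2nm}3=\frac v3.
\]
Lemma~\ref{lem:assouad}, with $\beta=\Phi/(20v)$, gives regret at least $\Phi/80$.

In the second family, $\bE$ is a known constant. Arm 1 gives $\bY=\mathbf1$ with probability $\frac12+\frac1{10}\omega_H\sqrt{v/n}$, and $\bY=\mathbf0$ otherwise. The answers add no information, and the divergences sum to at most $n\cdot\frac43\cdot\frac4{25}\cdot\frac vn<v/2$. The regret is therefore at least $\sqrt{v/n}/40$.

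Preference independence holds in both families, because either the potential outcomes or the preferences are constant. Combining the two bounds proves (ii).
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{prop:cap}:}
\begin{proof}
We match moments, as is standard for mixtures of coins (Tian et al.\ 2017). For $\lambda\in[\frac14,\frac12]$, consider a patient with $r_j(x,x')=\lambda(x-x')$, $E_1=1/(4\lambda)$ and $E_2=1-E_1$. This patient satisfies (B4) for every $\kappa\le1/10$. The vector $\lambda\bE$ is affine in $\lambda$. Hence the probability of any string of at most $M$ answers to given questions is a polynomial in $\lambda$ of degree at most $M$.

Let $N=M+1$. Put mass $2^{1-N}\binom Nj$ on $\lambda=(N+j)/(4N)$, $0\le j\le N$, using even $j$ for one population and odd $j$ for another. An $N$th difference annihilates polynomials of degree at most $M$. The likelihood of the study is a product of design factors and one such averaged polynomial per patient. It is therefore the same for both populations. Their means of $E_1$ differ by
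\[
2^{1-N}\sum_{j=0}^N(-1)^j\binom Nj\frac N{N+j}=2^{1-N}N\int_0^1t^{N-1}(1-t)^N\,dt=\frac{2^{1-N}}{\binom{2N}N}\ge2\cdot8^{-N}.
\]
Let arm 1 give $(1,0,\dots,0)$ and arm 0 give $t_0\mathbf1$, where $t_0$ is the midpoint of the two means. In one of the populations the worse arm is selected with probability at least $1/2$, at a loss of at least $8^{-N}$.
\end{proof}

\subsection{Confounding by Preference and the Oracle Regime}

\begin{lemma}\label{lem:blocks}
Let $\sigma\in(0,1]$. Each of the following can be obtained with at most $C/(\kappa_0\sigma)^2$ expected questions, conditionally on the patient and the past:
\begin{enumerate}
\item[(a)] a \emph{score} $\widehat\bE\in\mathbb R^p$ with $\E\widehat\bE=\bE$ and $\E|\widehat\bE-\bE|^2\le\sigma^2$;
\item[(b)] a \emph{pilot} $\widetilde\bE\in\mathcal E$ with $\E\exp(|\widetilde\bE-\bE|^2/\sigma^2)\le4$.
\end{enumerate}
\end{lemma}
\begin{proof}
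The utility of the $l$th unit vector is $E_l$. For (a), run Algorithm~\ref{alg} for each $l\le p$ with $b=\lceil6p/(\kappa_0\sigma^2)\rceil$.

For (b), let $\gamma=\kappa_0/8$. For each $l$, run the loop for exactly $t=\lceil48p/(\gamma\sigma)^2\rceil$ steps. Estimate $E_l$ by $\sum_{j\le t}G_j/S_t$ clipped to $[0,1]$, or by zero if $S_t\le0$. The absolute error $\eta_l$ is at most one, and is at most $|M_t|/S_t$ when $S_t>0$. By \eqref{eq:azuma}, for all $x>0$,
\[
P(\eta_l>x)\le3e^{-x^2\gamma^2t/24}\le3e^{-2px^2/\sigma^2}.
\]
Integrating gives $\E\exp(p\eta_l^2/\sigma^2)\le4$. By convexity, $\exp(\sum_l\eta_l^2/\sigma^2)\le p^{-1}\sum_l\exp(p\eta_l^2/\sigma^2)$. Projecting the estimated vector onto $\mathcal E$ does not increase its error.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{prop:fun}:}
\begin{proof}
(a) Obtain a pilot $\widetilde\bE$, draw $J\sim\mathrm{Poisson}(1)$, and then obtain scores $\widehat\bE_1,\dots,\widehat\bE_J$ in succession, all at precision $\sigma$. Define
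\[
\chi(w)=\exp(\mathrm iw^\top\widetilde\bE)\prod_{l=1}^J\{1+\mathrm iw^\top(\widehat\bE_l-\widetilde\bE)\}.
\]
Put $x=w^\top(\bE-\widetilde\bE)$. Given everything before it, each factor of the product has mean $1+\mathrm ix$ and second absolute moment at most $2+x^2$. Since $\E z^J=e^{z-1}$, conditionally on the pilot we obtain
\[
\E\chi(w)=\exp(\mathrm iw^\top\widetilde\bE+\mathrm ix)=\exp(\mathrm iw^\top\bE),\qquad \E|\chi(w)|^2\le e^{1+x^2}.
\]
As $x^2\le|\widetilde\bE-\bE|^2/\sigma^2$, averaging over the pilot bounds the second moment by $4e<11$. The expected length is as claimed because $\E J=1$.

(b) Consider an unending interview which, at level $l=0,1,\dots$, obtains a pilot $\widetilde\bE_l$ and then a score $\widehat\bE_l$, both at precision $2^{-l}\sigma$. Let $T_l$ be the first-order Taylor polynomial of $\varphi$ at $\widetilde\bE_l$, let $T_{-1}=0$, and put $\Delta_l=(T_l-T_{l-1})(\widehat\bE_l)$. Stop after an independent, undisclosed level $J$ with $P(J\ge l)=2^{-(2+\alpha)l}$, and set
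\[
\mathcal L\varphi=\sum_{l\le J}2^{(2+\alpha)l}\Delta_l.
\]
The expected length is at most $C(\kappa_0\sigma)^{-2}\sum_l2^{-\alpha l}$.

Take $\|\varphi\|_{C^{1+\alpha}}=1$. Then $|T_l(\bE)-\varphi(\bE)|\le C|\widetilde\bE_l-\bE|^{1+\alpha}$ and $|\nabla T_l-\nabla\varphi(\bE)|\le C|\widetilde\bE_l-\bE|^\alpha$. Also,
\[
\Delta_l=(T_l-T_{l-1})(\bE)+(\nabla T_l-\nabla T_{l-1})^\top(\widehat\bE_l-\bE),
\]
and the last term has mean zero. By Lemma~\ref{lem:blocks}, $\|\Delta_0-\varphi(\bE)\|_{L^2}\le C\sigma$, and $\|\Delta_l\|_{L^2}\le C\sigma2^{-(1+\alpha)l}$ for $l\ge1$. Thus, for $l\ge1$, the term $I(J\ge l)2^{(2+\alpha)l}\Delta_l$ has $L^2$ norm at most $C\sigma2^{-\alpha l/2}$. Summing proves the mean squared error bound. It also justifies taking expectations term by term, which gives $\E\mathcal L\varphi=\lim_l\E T_l(\bE)=\varphi(\bE)$.
\end{proof}

\noindent\textbf{Proof of Corollary~\ref{cor:id}:}
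\begin{proof}
Take $\sigma=1$ in Proposition~\ref{prop:fun}(a). For any measurable set $S$, the data determine $\E[I(O\in S)\exp(\mathrm iw^\top\bE)]$ for $|w|\le1$. This function of $w$ is analytic because $\bE$ is bounded, so it is determined everywhere. Uniqueness of Fourier transforms identifies the law of $(O,\bE)$, and \eqref{eq:ipw} identifies the values.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:oracle}(i):}
\begin{proof}
Let
\begin{equation}\label{eq:h}
h=\max\big\{n^{-1/(2s+D)},\ (\kappa_0^2nm)^{-1/(2s+D+2)}\big\}\le1.
\end{equation}
Select each patient with probability $\varrho=\min(1,m\kappa_0^2h^2/C_0)$. For those selected, obtain $\chi$ with $\sigma=h$, and then $\widehat U$ with $b=\lceil1/\kappa_0\rceil$. For $C_0$ large enough, this design has budget $m$.

\emph{Estimating $f_a$ and $g_a$.} Write $w=(w_x,w_e)$. Sum $I\{(A_1,\dots,A_K)=a\}\exp(\mathrm iw_x^\top\bX)\chi(w_e)$ over selected patients and divide by $n\varrho$. For $|w|\le1/h$, this estimates $F_a(w)=\int_{\mathcal Z}e^{\mathrm iw^\top z}f_a(z)\,dz$ without bias and with variance at most $11/(n\varrho)$. Including the factor $\widehat U$ does the same for $g_a$, with variance at most $77/(n\varrho)$. We continue with $f_a$, as the argument for $g_a$ is identical.

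Fix a nonnegative Schwartz function $k\not\equiv0$ on $\mathbb R^D$ with Fourier transform supported in the unit ball. It is analytic, and hence positive almost everywhere. For each multi-index $|\beta|<s$, write $t^\beta k(t)=\int k_\beta(w)e^{\mathrm iw^\top t}dw$, where $k_\beta$ is smooth and supported in the unit ball. Define
\[
m_\beta(z)=\int_{(\mathcal Z-z)/h}t^\beta k(t)f_a(z+ht)\,dt=\int k_\beta(hw)e^{-\mathrm iw^\top z}F_a(w)\,dw.
\]
Substitute the estimate of $F_a$ and take real parts to obtain $\widehat m_\beta$. By Plancherel's theorem and \eqref{eq:h},
\[
\E\|\widehat m_\beta-m_\beta\|_2^2\le C/(n\varrho h^D)\le C'h^{2s}.
\]

For $z\in\mathcal Z$, let $\Sigma(z)$ be the matrix with entries $\int_{(\mathcal Z-z)/h}t^{\beta+\beta'}k(t)\,dt$. By convexity, $(\mathcal Z-z)/h\supseteq\mathcal Z-z$. Thus $\Sigma(z)$ dominates the corresponding matrix for $h=1$, which is positive definite and continuous on the compact set $\mathcal Z$. Hence $\Sigma(z)^{-1}$ is bounded uniformly in $z$ and $h$. By Taylor's theorem, the entry of $\Sigma(z)^{-1}(m_\beta(z))_\beta$ indexed by $\beta=0$ equals $f_a(z)+O(h^s)$, uniformly in $z$. Let $\hat f_a(z)$ be the positive part of the same entry of $\Sigma(z)^{-1}(\widehat m_\beta(z))_\beta$. With norms taken over $z$ and $a$, we conclude that
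\begin{equation}\label{eq:fg}
\E\big(\|\hat f-f\|_2^2+\|\hat g-g\|_2^2\big)\le Ch^{2s}.
\end{equation}

\emph{Estimating values.} By \eqref{eq:ipw},
\[
V(\pi)=\sum_a\int_{\mathcal Z}I(a\text{ follows }\pi\text{ at }z)\,\frac{g_a(z)}{\prod_k\mu_k}\,dz.
\]
Let $f^k$ and $\bar f^k$ be the marginals of $f$ for $(\bH_k,A_k,\bE)$ and $(\bH_k,\bE)$, so that $\mu_k=f^k/\bar f^k$. Let $\tilde\mu_k$ be the same ratio formed from $\hat f$, taken to be uniform where the denominator vanishes. Then
\[
\bar f^k|\tilde\mu_k-\mu_k|\le\tilde\mu_k\,\big|\hat{\bar f}^k-\bar f^k\big|+|\hat f^k-f^k|.
\]
Summing over actions and integrating gives $\sum_a\int f_a|\tilde\mu_k-\mu_k|\le2\|\hat f-f\|_1$. Define $\widehat V$ by substituting $\hat g$ for $g$ and $\max(\tilde\mu_k,c)$ for $\mu_k$. Since $0\le g\le f$ and $\mu_k\ge c$,
\[
\sup_\pi|\widehat V(\pi)-V(\pi)|\le c^{-K}\|\hat g-g\|_1+2Kc^{-K-1}\|\hat f-f\|_1.
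\]
The claim follows from \eqref{eq:fg}.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:oracle}(ii):}
\begin{proof}
Let $h$ be a small constant multiple of \eqref{eq:h}, so that the interior of $\mathcal Z$ contains $J\ge C^{-1}h^{-D}$ disjoint cubes $\mathcal Z_l=z_l+(0,h)^D$. Fix a smooth $\Psi\not\equiv0$ with compact support in $(0,1)^D$, and put
\[
\Delta_\omega(z)=\eta h^s\sum_{l=1}^J\omega_l\,(\partial_{e_1}\Psi)\{(z-z_l)/h\}.
\]
Let $\bZ$ be uniform on $\mathcal Z$, with density $p!$, and randomize the arms equally. Arm 0 gives $\frac12\mathbf1$. Arm 1 gives $\mathbf1$ with probability $\frac12+\Delta_\omega(\bZ)$, and $\mathbf0$ otherwise. Every patient has $r_j(x,x')=\lambda(x-x')$ with $\lambda=\frac52\kappa_0\le\frac14$. For a small constant $\eta$, these laws belong to $\mathcal P(s,\Lambda)$ and $|\Delta_\omega|\le\frac14$.

The regret decomposes as in Lemma~\ref{lem:assouad}, with $\beta=p!\,\eta h^{s+D}\|\partial_{e_1}\Psi\|_1$. It suffices to prove
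\begin{equation}\label{eq:kl}
\sum_l\KL(P_\omega,P_{\omega^l})\le C\eta^2h^{2s}\min(n,\ h^2\kappa_0^2nm).
\end{equation}
Indeed, by the choice of $h$ the right side is at most $C\eta^2h^{-D}$. This is at most $J/2$ for small $\eta$, and the lemma then gives regret at least $C^{-1}h^s$.

The first bound in \eqref{eq:kl} follows by disclosing every patient's $\bE$, after which the answers add no information.

For the second, let $\phi_\omega(o,e)$ be the density of $(O,\bE)$. It lies between $p!/8$ and $p!/2$ on a support that does not depend on $\omega$. By construction,
\[
\phi_\omega-\phi_{\omega^l}=\partial_{e_1}W_l,
\]
where $W_l(o,e)$ is smooth in $z$, vanishes outside a compact subset of $\mathcal Z_l$, and satisfies $|W_l|\le C\eta h^{s+1}$. For a transcript $t$ of one patient's questions and answers, let
\[
\ell_t(e)=\prod_j\tfrac12\big[1+\lambda R_j\{u_e(L_j)-u_e(L_j')\}\big],\qquad
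\bar\phi_\omega(o,t)=\int\phi_\omega(o,e)\ell_t(e)\,de,
\]
where $u_e$ is the linear utility with weights $e$. The likelihood of the study is $\prod_i\bar\phi_\omega(O_i,t_i)$ times factors free of $\omega$. Hence
\[
\KL(P_\omega,P_{\omega^l})=\sum_{i=1}^n\E_\omega\log\frac{\bar\phi_\omega(O_i,t_i)}{\bar\phi_{\omega^l}(O_i,t_i)}.
\]

We reduce to a single patient, in the spirit of Lee and Valiant (2021). Fix $i$. Condition on the design's random numbers, and on the characteristics and answer noise of all other patients. These are independent of patient $i$. The interview with patient $i$ is now a decision tree determined by $o$. Its leaves $t$ satisfy $\sum_t\ell_t(e)=1$ for almost every $(o,e)$, because the design stops almost surely. The $i$th term is therefore a divergence between two probability densities, and is at most
\[
\int\sum_t\frac{(\bar\phi_\omega-\bar\phi_{\omega^l})^2}{\bar\phi_{\omega^l}}\,do.
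\]
Integration by parts gives $\bar\phi_\omega-\bar\phi_{\omega^l}=-\int W_l\,\partial_{e_1}\ell_t\,de$. By the Cauchy--Schwarz inequality, the last display is at most
\[
\iint\frac{W_l^2}{\phi_{\omega^l}}\sum_t\frac{(\partial_{e_1}\ell_t)^2}{\ell_t}\,de\,do.
\]
The inner sum is the second moment of $\partial_{e_1}\log\ell_t(e)$ given $(o,e)$. This is a stopped martingale whose increments have conditional variance at most $4\lambda^2/(1-\lambda^2)\le5\lambda^2$. The sum is thus at most $5\lambda^2\E[N_i\mid o,e]$, where $N_i$ is the number of questions put to patient $i$.

The cubes are disjoint, so $\sum_lW_l^2/\phi_{\omega^l}\le C\eta^2h^{2s+2}\phi_\omega$. Sum over $l$, remove the conditioning, and sum over $i$. The total is at most $C\eta^2h^{2s+2}\lambda^2\sum_i\E_\omega N_i$, and $\sum_i\E_\omega N_i\le nm$. This proves \eqref{eq:kl}.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:clt}:}
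\begin{proof}
Put $Q_{K+1}=u_e(\bY)$ and, for $k\le K$,
\[
Q_k(\bH_k,e)=\E[Q_{k+1}\mid\bH_k,A_k=\pi_k(\bH_k),\bE=e],\qquad
w_k=\prod_{j\le k}\frac{I\{A_j=\pi_j(\bH_j)\}}{\mu_j(A_j\mid\bH_j,e)}.
\]
The doubly robust score is $\varphi(O,e)=Q_1+\sum_{k\le K}w_k(Q_{k+1}-Q_k)$, and $\sigma_*^2=\mathrm{Var}\,\varphi(O,\bE)$.

Apply the design of Theorem~\ref{thm:oracle}(i) to the first $n_0=\lceil n/\log n\rceil$ patients. Project $(\hat f,\hat g)$ in $L^2$ onto the closed convex set of pairs with $C^s$ norms at most $\Lambda$ and first component at least $c$. This set contains $(f,g)$, so the projection does not increase the error. The condition $s>1+D/2$ is equivalent to $s/(2s+D+2)>1/4$. Hence \eqref{eq:fg} gives
\[
\epsilon_n:=\|\hat f-f\|_2+\|\hat g-g\|_2=o_p(n^{-1/4}).
\]
Since $s>3/2$, the same set is compact in $C^{5/4}$. Therefore $(\hat f,\hat g)\to_p(f,g)$ in $C^{5/4}$ as well.

The functions $w_k$ and $Q_k$, $k\le K$, are built from $(f,g)$ by finitely many sums, products, integrations over covariates, multiplications by indicators free of $e$, and divisions by functions bounded away from zero. On bounded sets, these operations are Lipschitz in the $C^{5/4}(\mathcal E)$ norm, uniformly in the other arguments. For uniformly bounded functions they are also Lipschitz in $L^2$. The plug-in estimates $\hat w_k$ and $\widehat Q_k$ thus have $L^2(P)$ errors at most $C\epsilon_n$. With $\widehat Q_{K+1}=Q_{K+1}$, the plug-in score satisfies
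\begin{equation}\label{eq:phi}
\sup_o\|\hat\varphi(o,\cdot)-\varphi(o,\cdot)\|_{C^{5/4}}\to_p0,\qquad \sup_o\|\varphi(o,\cdot)\|_{C^{5/4}}\le C.
\end{equation}

Condition on the first $n_0$ patients and their interviews. Because $\E[w_k\mid\bH_k,\bE]=w_{k-1}$, with $w_0=1$, telescoping gives
\[
\E\Big[\widehat Q_1+\sum_kw_k(\widehat Q_{k+1}-\widehat Q_k)\Big]=\E w_KU=V(\pi).
\]
The definition of $Q_k$ gives $\E[(\hat w_k-w_k)(Q_{k+1}-Q_k)]=0$. It follows that
\begin{equation}\label{eq:dr}
\E\hat\varphi(O,\bE)-V(\pi)=\sum_k\E\big[(\hat w_k-w_k)\{(\widehat Q_{k+1}-Q_{k+1})-(\widehat Q_k-Q_k)\}\big]=O(\epsilon_n^2).
\end{equation}

Give each remaining patient the interview of Proposition~\ref{prop:fun}(b), with $\alpha=1/4$ and $\sigma^2=C/(\kappa_0^2m)\le1$, which respects the budget. Let $\widehat V$ be the average of $\mathcal L_i\hat\varphi(O_i,\cdot)$ over these patients. By \eqref{eq:phi} and \eqref{eq:dr}, the conditionally i.i.d.\ variables $\mathcal L_i(\hat\varphi-\varphi)(O_i,\cdot)$ have mean $o_p(n^{-1/2})$ and second moment $o_p(1)$. Hence
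\[
\widehat V=\frac1{n-n_0}\sum_{i>n_0}\mathcal L_i\varphi(O_i,\cdot)+o_p(n^{-1/2}).
\]
The summands are i.i.d.\ with mean $V(\pi)$ and variance $\sigma_*^2+\sigma_m^2$, where $\sigma_m^2=\E\{\mathcal L\varphi(O,\cdot)-\varphi(O,\bE)\}^2\le C\sigma^2$. The central limit theorem applies, and $n_0/n\to0$. The same second moment bound shows that the sample variance of the $\mathcal L_i\hat\varphi(O_i,\cdot)$ is consistent.
\end{proof}

\end{document}
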